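# Annealed Shuffling Gradient Descent for Global Optimization of Ridge-Regularized Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** For general smooth nonconvex finite sums, shuffling gradient algorithms are only guaranteed to approach stationary points. This paper proves a global guarantee for ridge-regularized problems. Let $\lambda$ be the ridge weight, $L$ a bound on the trace norm of the loss Hessians, and $R$ a bound on the norm of a global minimizer. We add geometrically decaying Gaussian noise and one final gradient step to probabilistic variance-reduced shuffling gradient descent. With a small constant step size, a suitable refresh probability and arbitrary permutations, one run of $\mathrm{poly}(L/\lambda)\log(LR^2/\epsilon)$ epochs returns an $\epsilon$-global minimizer with probability at least $(\epsilon/LR^2)^{O(D)}$. Here $D=1+m\log(L/\lambda)+\omega$, where $\lambda\omega$ bounds the trace norm of the average loss Hessian on some fixed but unknown subspace of codimension $m$. The bound involves neither the dimension nor the number $n$ of samples. A restarted minibatch version needs $n+(LR^2/\epsilon)^{O(D)}$ oracle calls. The exponent is optimal up to a constant factor when $m=0$, and up to a factor $O(\log(L/\lambda))$ in general.

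**Key Words:** Shuffling, Variance reduction, Simulated annealing, Global optimization, Effective dimension

## 1 Introduction

Nonconvex finite sums are usually minimized by passing through the data in a shuffled order. Convergence rates for this practice were established in [2, 3], and variance reduction removes the error caused by constant step sizes [4, 5]. The work [1] proposed the probabilistic variance-reduced shuffling gradient (PVR-RG) algorithm, which refreshes its snapshot by a coin flip. For general nonconvex objectives, these results bound only the gradient norm. The work [1] names convergence to a global optimum as a direction for future research.

Smoothness alone does not permit an efficient answer, since global minimization in dimension $d$ needs on the order of $\epsilon^{-d/2}$ oracle calls [6]. Noisy gradient methods do converge globally [7, 8], also with variance reduction [9]. Their quantitative bounds, including the recent ones in [10], contain a mixing constant that can be exponential in $d/\epsilon$. The work [11] obtained dimension-free rates in a reproducing kernel Hilbert space, but its nonconvex bound remains exponential in the inverse temperature. Restarts and decaying schedules were studied in [12, 13].

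Another line of work assumes that the nonconvexity lies in a fixed low-dimensional subspace. One can then search a grid in that subspace [14], or use a random embedding if the objective is constant in all other directions [15]. These arguments do not cover directions of negative curvature that move with the point and together span the whole space.

The test problem of [1], a sigmoid loss with a ridge penalty, suggests a different structure. Its loss Hessians have bounded trace norm, so the ridge term dominates in most directions. This paper shows that this property makes a short annealed run of PVR-RG succeed globally with polynomial probability. The contributions are as follows.

- For ridge-regularized losses with trace-norm bounded Hessians, annealed PVR-RG finds an $\epsilon$-global minimizer with probability at least $(\epsilon/LR^2)^{O(D)}$ (Theorem 3.1). The bound is both polynomial in $\epsilon$ and free of $d$ and $n$. No condition on local minima, barriers or mixing is imposed.
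- The exponent is an effective dimension $D$, which can be exponentially smaller than the trace bound $L/\lambda$. Curvature of either sign in $m$ fixed directions enters the exponent only logarithmically. The algorithm is not told these directions, and the objective may be nonconvex along the others as well.
- One full gradient and $(LR^2/\epsilon)^{O(D)}$ further oracle calls give constant success probability (Corollary 3.1). The exponent is nearly optimal (Theorem 4.1). The original PVR-RG has no such guarantee, even with Gaussian initialization (Proposition 4.1).

The proof compares the algorithm with a process that is heated from the global minimizer. Comparing forward and reversed path laws is an idea from nonequilibrium physics and annealed importance sampling [16, 17]. To keep the comparison dimension-free, we derive a Laplace-type inequality from two recent results on convex order [18, 19].

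Section 2 presents the algorithm, Section 3 analyzes it, Section 4 gives lower bounds, and Section 5 concludes.

### 1.1 Notation

We write $[n]=\{0,\dots,n-1\}$. The Euclidean norm is $\|\cdot\|$, the trace (nuclear) norm is $\|\cdot\|_*$, and $P_V$ is the orthogonal projection onto $V$. The letter $C$ denotes universal constants that may change between occurrences. We set $\|X\|_{\psi_2}=\inf\{t:\mathbb E e^{\|X\|^2/t^2}\le2\}$.

We use the joint convexity and data processing properties of the relative entropy $\mathrm{KL}$, and the entropy inequality

$$\mathbb E_\mu\psi\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^{\psi}.\tag{1}$$

## 2 Problem Description and Algorithm Design

We consider

$$\min_{x\in\mathbb R^d}f(x),\qquad f=\frac1n\sum_{i\in[n]}f_i,\qquad f_i(x)=g_i(x)+\frac\lambda2\|x\|^2,\tag{2}$$

where $\lambda>0$ and the losses $g_i$ may be nonconvex. Let $g=\frac1n\sum_ig_i$ and $f^*=\min f$. A point $x$ is an $\epsilon$-global minimizer if $f(x)\le f^*+\epsilon$. An oracle call returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$.

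Given a step size $\eta$ and a radius $R$, define the cooling schedule

$$\rho=(1-\eta\lambda/n)^n,\qquad \delta=1-\rho,\qquad s_k=\rho^kR^2 .$$

**Algorithm 1** Annealed PVR-RG

1. Draw $x_0\sim N(0,s_0I)$ and set $\tau_0=x_0$.
2. For $k=0,\dots,K-1$:
   - If $k\ge1$, set $\tau_k=x_k$ with probability $p$, and $\tau_k=\tau_{k-1}$ otherwise.
   - Choose a permutation $\pi_k$ of $[n]$ and set $x_k^0=x_k$.
   - For $i=0,\dots,n-1$, set
   $$x_k^{i+1}=x_k^i-\frac\eta n\Big(\nabla f_{\pi_k^i}(x_k^i)-\nabla f_{\pi_k^i}(\tau_k)+\nabla f(\tau_k)\Big).$$
   - Draw $z_k\sim N(0,I)$ and set $x_{k+1}=x_k^n+\sqrt{\delta s_{k+1}}\,z_k$.
3. Return $\hat x=x_K-\nabla f(x_K)/\lambda$.

All coins and Gaussian vectors are independent. The permutation $\pi_k$ may be any measurable function of $x_0,\dots,x_k$, the coins so far, and an independent seed. This covers random reshuffling, a single shuffle, and adversarial orders.

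**Remark 2.1.** *The inner loop and the snapshot rule are those of [1]. The noise decays at the rate of the weight decay: if every $g_i$ vanishes, then $x_k\sim N(0,s_kI)$. The noise left in $x_K$ therefore has norm of order $\sqrt{s_Kd}$. The last step removes it, so $K$ need not depend on $d$.*

## 3 Theoretical analysis

**Assumption 3.1.** *Each $g_i$ is twice continuously differentiable with $\|\nabla^2g_i(x)\|_*\le L$ for all $x$, and $\kappa\triangleq L/\lambda\ge2$. The function $f$ has a global minimizer $x^*$ with $\|x^*\|\le R$. There is a subspace $V$ of codimension $m$ such that $\|P_V\nabla^2g(x)P_V\|_*\le\lambda\omega$ for all $x$.*

The effective dimension is

$$D\triangleq1+m\log\kappa+\omega .$$

The pairs $(m,\omega)=(0,\kappa)$ and $(d,0)$ are always admissible. For nonnegative losses one can take $R^2=2f(0)/\lambda$.

In the lemmas and proofs of this section we divide $f$ by $\lambda$, so that $\lambda=1$ and $L=\kappa$. We assume $\eta\le\kappa^{-6}$, and note that $\eta-\eta^2/2\le\delta\le\eta$. Replacing $V$ by $\mathbb R^d$ if that lowers $D$, we also assume $D\le1+\kappa$, so $m\le2\kappa$.

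Define

$$h_i(u)=g_i(x^*+u)-g_i(x^*)-\langle\nabla g_i(x^*),u\rangle,\qquad h=\frac1n\sum_ih_i .$$

Since $\nabla g(x^*)=-x^*$, global minimality gives

$$h(u)=f(x^*+u)-f^*-\tfrac12\|u\|^2\ge-\tfrac12\|u\|^2.\tag{3}$$

We write $u=(a,y)$ with $a\in V^\perp$ and $y\in V$.

First, we show that Gaussian perturbations have a dimension-free effect.

**Lemma 3.1.** *Let $\psi\in C^2$ satisfy $\|\nabla^2\psi\|_*\le\kappa$, and let $N$ be a centered Gaussian vector with covariance $\Sigma\preceq tI$. For every $x$,*

$$|\mathbb E\psi(x+N)-\psi(x)|\le\kappa t/2,\qquad \mathbb E\|\nabla\psi(x+N)-\nabla\psi(x)\|^2\le5\kappa^2t,$$

*and $\|\nabla\psi(x+N)-\nabla\psi(x)\|_{\psi_2}\le C\kappa\sqrt t$.*

*Proof.* The first bound follows from Itô's formula and $|\mathrm{tr}(\Sigma\nabla^2\psi)|\le\kappa t$. Thus $\chi=\mathbb E\psi(\cdot+N)-\psi$ is $2\kappa$-smooth and has oscillation at most $\kappa t$. Hence

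$$\|\nabla\chi\|^2\le4\kappa(\chi-\inf\chi)\le4\kappa^2t .$$

This bounds the squared mean of the gradient difference. By the Gaussian Poincaré inequality, its variance is at most $t\,\mathbb E\|\nabla^2\psi\|_F^2\le\kappa^2t$. The last claim follows from Gaussian concentration for Lipschitz functions. □

Weight decay rescales the iterate during an epoch. We measure the effect by

$$M_i(u)=\sup_{\theta\in[\rho,1]}\|\nabla h_i(\theta u)-\nabla h_i(u)\| .$$

**Lemma 3.2.** *Let $U=B+Z$, where $B\sim N(0,sI)$ and $Z$ may depend on $B$. Put $\zeta=\mathbb E\|Z\|^2/s$. Then*

$$\mathbb E\|\nabla h_i(U)\|^2\le C\kappa^2s(1+\zeta),\qquad \mathbb EM_i(U)^2\le C\kappa^2\sqrt\delta\,s(1+\zeta).$$

*Proof.* The first bound follows from Lemma 3.1, $\nabla h_i(0)=0$, and the Lipschitz continuity of $\nabla h_i$.

For $0<\theta'<\theta\le1$, let $B'=\theta'B+\sqrt{\theta'(\theta-\theta')s}\,z$, with $z$ an independent standard Gaussian vector. A covariance computation shows that $\theta B-B'$ is independent of $B'$ and has covariance $\theta(\theta-\theta')sI$. Applying Lemma 3.1 from $\theta'B$ to $B'$, and then from $B'$ to $\theta B$, gives

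$$\|\nabla h_i(\theta B)-\nabla h_i(\theta'B)\|_{\psi_2}\le C\kappa\sqrt{(\theta-\theta')s}.$$

Chaining over the dyadic partitions of $[\rho,1]$ yields

$$\|M_i(B)\|_{\psi_2}\le C\kappa\sqrt{\delta s}\sum_{j\ge0}\sqrt{(j+1)2^{-j}}\le C\kappa\sqrt{\delta s}.\tag{4}$$

Now let $N\sim N(0,\sqrt\delta\,sI)$ be independent of $(B,Z)$. By convexity, the relative entropy of $U+N$ with respect to $B+N$ is at most $\zeta/(2\sqrt\delta)$. Using (1), and (4) for $B+N$, we get

$$\mathbb EM_i(U+N)^2\le C\kappa^2\delta s\,(1+\zeta/\sqrt\delta).$$

Finally, Lemma 3.1 applied for each fixed $u$ and $\theta$ gives $M_i(u)\le\mathbb EM_i(u+N)+C\kappa\delta^{1/4}\sqrt s$. Combining the last two bounds proves the claim. □

Next, we compare an epoch with a gradient step. As in [1, Lemma 3.2], the snapshot terms cancel over any permutation.

**Lemma 3.3.** *Let $u=x_k-x^*$, $w=\tau_k-x^*$, and $e_k=x_k^n-x^*-\rho u$. For every permutation,*

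$$\|e_k/\eta+\nabla h(u)\|\le2M+3\eta\kappa S,$$

*where $M=\frac1n\sum_iM_i(u)$ and $S=\frac1n\sum_i\big(\|\nabla h_i(u)\|+2\|\nabla h_i(w)\|\big)$.*

*Proof.* Put $q=1-\eta/n$, $u^j=x_k^j-x^*$, and

$$v^j=\nabla h_{\pi_k^j}(u^j)-\nabla h_{\pi_k^j}(w)+\nabla h(w).$$

Then $u^{j+1}=qu^j-\frac\eta nv^j$, so

$$e^i\triangleq u^i-q^iu=-\frac\eta n\sum_{j<i}q^{i-1-j}v^j .$$

Let $\bar v^j$ be $v^j$ with $u^j$ replaced by $u$. The average of the $\bar v^j$ is $\nabla h(u)$, and the average of their norms is at most $S$.

With $E=\max_i\|e^i\|$, we have $\|v^j-\bar v^j\|\le M_{\pi_k^j}(u)+\kappa E$. Hence $E\le\eta(S+M+\kappa E)$, which gives $E\le2\eta(S+M)$. Since $e_k=e^n$ and $1-q^j\le\eta$ for $j\le n$,

$$\|e_k/\eta+\nabla h(u)\|\le M+\kappa E+\eta S\le2M+3\eta\kappa S.\qquad\square$$

The next lemma turns (3) into a dimension-free exponential moment bound. It uses three known facts, in which $z$ is a standard Gaussian vector.

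- **(F1)** [18, Theorem 1.1]. Let $X$ be centered, with $\mathbb P(|\langle v,X\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and all $t\ge0$. Then $X$ is dominated by $Cz$ in convex order: $\mathbb E\chi(X)\le\mathbb E\chi(Cz)$ for every convex $\chi$.
- **(F2)** [19, Proposition 3.3]. Let $X$ take finitely many values and be dominated by $z/2$ in convex order. Then there is a coupling with $\mathbb E[z\mid X]=X$ in which each conditional law of $z$ given $X$ has a log-concave density relative to $N(0,I)$.
- **(F3)** [20]. A law with a log-concave density relative to $N(0,I)$ is the image of $N(0,I)$ under a $1$-Lipschitz map.

**Lemma 3.4.** *Let $\psi\in C^2(V)$ satisfy $\|\nabla^2\psi\|_*\le\omega$ and $\psi(y)\ge-\frac12\|y\|^2$ for all $y$. For every $s>0$,*

$$\log\mathbb E\exp\big(-\psi(\sqrt s\,z)/(3s)\big)\le C\omega .$$

*Proof.* The hypotheses also hold for $\psi(\sqrt s\,\cdot)/s$, so let $s=1$.

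*Step 1.* Suppose that $X$ has mean $\bar x$ and $\mathbb Ee^{\langle\xi,X-\bar x\rangle}\le e^{\|\xi\|^2}$ for all $\xi$. We claim that

$$\mathbb E\psi(X)\ge\psi(\bar x)-C\omega.\tag{5}$$

By (F1), $X-\bar x$ is dominated by $cz/2$ for a universal $c$. Conditional expectations on finite partitions preserve this domination and approximate $X$ in $L^2$. Since $\nabla\psi$ is Lipschitz, we may assume that $X$ takes finitely many values.

By (F2) and (F3), we can couple $X$ with $G\sim N(\bar x,c^2I)$ so that, given $X$, the vector $G$ has mean $X$ and the law of $T(B_1)$. Here $T$ is $c$-Lipschitz and $B$ is a Brownian motion. As in [19, Lemma 2.3], the martingale $\mathbb E[T(B_1)\mid B_t]$ has a diffusion matrix of operator norm at most $c$. Itô's formula gives

$$\mathbb E\psi(G)\le\mathbb E\psi(X)+c^2\omega/2 .$$

Lemma 3.1, with $\omega$ in place of $\kappa$, gives $\mathbb E\psi(G)\ge\psi(\bar x)-c^2\omega/2$. This proves (5).

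*Step 2.* Let $\Phi(\xi)=\log\mathbb E\exp(\langle\xi,z\rangle-\psi(z)/3)$. The lower bound on $\psi$ shows that $\Phi(\xi)-\frac34\|\xi\|^2$ is bounded above. Hence $\Phi(\xi)-\|\xi\|^2$ has a maximizer $\xi_0$.

Let $\mu$ have density $\exp(\langle\xi_0,y\rangle-\psi(y)/3-\Phi(\xi_0))$ relative to $N(0,I)$. Its mean is $\nabla\Phi(\xi_0)=2\xi_0$, and maximality gives

$$\log\mathbb E_\mu e^{\langle\xi,y-2\xi_0\rangle}=\Phi(\xi_0+\xi)-\Phi(\xi_0)-2\langle\xi_0,\xi\rangle\le\|\xi\|^2 .$$

By (5), $-\mathbb E_\mu\psi\le2\|\xi_0\|^2+C\omega$. By (1) with the test function $\langle2\xi_0,y\rangle$,

$$2\|\xi_0\|^2\le\mathrm{KL}(\mu\|N(0,I))=2\|\xi_0\|^2-\tfrac13\mathbb E_\mu\psi-\Phi(\xi_0).$$

Therefore $\Phi(0)\le\Phi(\xi_0)-\|\xi_0\|^2\le-\frac13\mathbb E_\mu\psi-\|\xi_0\|^2\le C\omega$. □

We now include the $m$ remaining coordinates, which may depend on the noise in any way.

**Lemma 3.5.** *Let $B\sim N(0,sI)$ on $V$. Let $A\in V^\perp$ and $Z\in V$ be square integrable and arbitrarily coupled with $B$. Then*

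$$-\mathbb E\big[h(A,B+Z)+\tfrac12\|A\|^2\big]\le CDs+3\,\mathbb E\|Z\|^2+\tfrac18\mathbb E\|A\|^2 .$$

*Proof.* By scaling, let $s=1$. Put $\psi(a,y)=h(a,y)+\frac12\|a\|^2$. Add independent $N(0,I/\kappa)$ noise to $A$ and independent $N(0,I)$ noise to $B+Z$, and call the resulting joint law $\mu$. By Itô's formula, this raises the mean of $\psi$ by at most $(1+\omega+m/\kappa)/2$.

Let $\mu_0=N(0,24I)\otimes N(0,2I)$ on $V^\perp\times V$. Given $(A,B,Z)$, compare the perturbed vector with $N(0,24I)\otimes N(B,I)$. Convexity gives

$$\mathrm{KL}(\mu\|\mu_0)\le\tfrac m2\log(24\kappa)+\tfrac1{48}\mathbb E\|A\|^2+\tfrac12\mathbb E\|Z\|^2 .$$

By (3), Lemma 3.4 applies to $\psi(a,\cdot)$ for every $a$. Thus $\log\mathbb E_{\mu_0}e^{-\psi/6}\le C\omega$. Applying (1) to $-\psi/6$ finishes the proof. □

We next define laws on continuous paths $U_s=(A_s,Y_s)$, $s\in[s_K,s_0]$. Let

$$\Lambda=1+\log(s_0/s_K),\qquad\text{so that }\ \delta K\le\Lambda .$$

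*Cooling laws.* Let $\varphi$ be a $C^1$ vector field with bounded derivative. Under $P^\varphi$, the path starts from $U_{s_0}\sim N(0,s_0I)$ and runs as $s$ decreases, with unit diffusion and drift $-(U_s+\varphi(U_s))/s$. The law $P^0$ is that of a Brownian motion started from the origin at time $0$. We use the fields

$$\varphi_c(u)=(\nabla_ah(u)+ca,\ 0),\qquad c\in\{0,1\}.$$

*Heating law.* Let $B$ be a standard Brownian motion and $\beta=1/72$. The law $Q$ is that of $U_s=B_s+Z_s$, where

$$Z_s=-(1-\kappa^{-1/2})P_{V^\perp}B_{s_K}+\int_{s_K}^sb_r\,dr,\qquad b_s=-\frac1s\big(\nabla_ah(U_s)+A_s,\ \beta\nabla_yh(U_s)\big).$$

The drift is Lipschitz in $U_s$, so the solution exists and has all moments. Its law at time $s_K$ is

$$\nu=N\big(0,\ s_K(\kappa^{-1}P_{V^\perp}+P_V)\big).$$

With expectations under $Q$ and integrals over $[s_K,s_0]$, put

$$\mathcal G=\int\frac{\mathbb E\|\nabla_yh(U_s)\|^2}{s^2}\,ds,\qquad \mathcal B=\int\mathbb E\|b_s\|^2ds,\qquad \zeta_k=\frac{\mathbb E\|Z_{s_k}\|^2}{s_k}.$$

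**Lemma 3.6.** *We have*

$$\mathrm{KL}(Q\|P^{\varphi_0})+\mathcal G\le CD\Lambda,\qquad \mathcal B+\zeta_0+\delta\sum_{k<K}(1+\zeta_k)\le C\kappa\Lambda .$$

*Proof.* *Step 1: an entropy identity.* Apply Girsanov's theorem as $s$ decreases. The resulting backward integral of $\varphi/s$ equals the forward Itô integral plus $\int s^{-1}\operatorname{div}\varphi\,ds$. Hence

$$\log\frac{dP^\varphi}{dP^0}=\int\frac{\langle\varphi,dU_s\rangle}s+\int\Big(\frac{\operatorname{div}\varphi}s-\frac{\langle\varphi,U_s\rangle}{s^2}-\frac{\|\varphi\|^2}{2s^2}\Big)ds .$$

Also $\mathrm{KL}(Q\|P^0)=H+\mathcal B/2$, where $H=\mathrm{KL}(\nu\|N(0,s_KI))\le\frac m2\log\kappa$. Subtracting gives

$$\mathrm{KL}(Q\|P^\varphi)=H+\int\mathbb E\Big[\tfrac12\|sb_s-\varphi\|^2-s\operatorname{div}\varphi+\langle\varphi,U_s\rangle\Big]\frac{ds}{s^2}.\tag{6}$$

Under $Q$, Itô's formula gives

$$s^2\frac d{ds}\frac{\mathbb Eh}s=\mathbb E\Big[-h-\|\nabla_ah\|^2-\langle\nabla_ah,A\rangle-\beta\|\nabla_yh\|^2+\tfrac s2\Delta h\Big],\tag{7}$$

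$$s^2\frac d{ds}\frac{\mathbb E\|A\|^2}s=\mathbb E\big[-3\|A\|^2-2\langle\nabla_ah,A\rangle+sm\big].\tag{8}$$

For $\varphi=\varphi_c$, the bracket in (6) equals

$$2\|\nabla_ah\|^2+(3+2c)\langle\nabla_ah,A\rangle+\Big(\tfrac{(1+c)^2}2+c\Big)\|A\|^2+\tfrac{\beta^2}2\|\nabla_yh\|^2-s\Delta_ah-scm .$$

Add $2$ times (7) and $(\frac12+c)$ times (8). Every derivative of $h$ in the variable $a$ cancels, and we obtain

$$\begin{aligned}\mathrm{KL}(Q\|P^{\varphi_c})={}&H-\Big(2\beta-\frac{\beta^2}2\Big)\mathcal G-\left[\frac{\mathbb E\big(2h+(\frac12+c)\|A\|^2\big)}s\right]_{s_K}^{s_0}\\&+\int\mathbb E\Big[\frac m2+\Delta_yh-\frac{2h+(1+\frac c2)\|A\|^2}s\Big]\frac{ds}s .\end{aligned}\tag{9}$$

*Step 2: closing the estimate.* Define

$$F(s)=-\frac{\mathbb E[h(U_s)+\frac12\|A_s\|^2]}s,\qquad \alpha(s)=\frac{\mathbb E\|A_s\|^2}s,\qquad J[\chi]=\chi(s_0)+\int\chi(s)\frac{ds}s .$$

We have $\Delta_yh\le\omega$, $\mathbb E_\nu h\le s_K(1+\omega)/2$, and $\alpha(s_K)=m/\kappa$. For $c=1$ we use only that (9) is nonnegative. The cases $c=1$ and $c=0$ then give, respectively,

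$$\beta\mathcal G+\tfrac12J[\alpha]\le CD\Lambda+2J[F],\tag{10}$$

$$\mathrm{KL}(Q\|P^{\varphi_0})\le CD\Lambda+2J[F]+\tfrac12J[\alpha].\tag{11}$$

For any square-integrable $v$, the Cauchy–Schwarz inequality yields

$$\frac1s\Big\|\int_{s_K}^sv_r\,dr\Big\|^2\le2\int_{s_K}^s\sqrt{r/s}\,\|v_r\|^2dr.\tag{12}$$

Take $v=P_Vb$ and use $\int_r^\infty\sqrt{r/s}\,ds/s=2$. This gives $J[\mathbb E\|P_VZ_s\|^2/s]\le6\beta^2\mathcal G$. Lemma 3.5 therefore implies

$$2J[F]\le CD\Lambda+36\beta^2\mathcal G+\tfrac14J[\alpha].$$

Since $36\beta^2=\beta/2$, substitution in (10) shows that $\mathcal G$, $J[\alpha]$ and $J[F]$ are at most $CD\Lambda$. With (11), this proves the first claim.

*Step 3: the remaining bounds.* Add (7) to one half of (8), divide by $s^2$, and integrate. Using $\beta^2\le\beta$, we get

$$\mathcal B\le J[F]-F(s_K)+\tfrac12(\kappa+m)\Lambda\le C\kappa\Lambda .$$

By (12) with $v=b$,

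$$\zeta_k\le\frac{2ms_K}{s_k}+4\int_{s_K}^{s_k}\sqrt{r/s_k}\;\mathbb E\|b_r\|^2dr .$$

The second claim follows from $\delta\sum_{k<K}s_K/s_k\le1$ and $\delta\sum_{k:s_k\ge r}\sqrt{r/s_k}\le2$. □

We can now state and prove the main result, in the original units.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $0<\epsilon\le\lambda R^2$. Let*

$$0<\eta\le\frac1{\lambda\kappa^6},\qquad 2\eta\lambda\le p\le1,$$

*and let $K$ be the first index with $s_K\le\epsilon/(20\lambda\kappa^3)$. Then $K\le C(\eta\lambda)^{-1}\log(LR^2/\epsilon)$. For every rule for choosing the permutations, Algorithm 1 satisfies*

$$\mathbb P\Big(\|\hat x-x^*\|^2\le\frac\epsilon L\ \text{ and }\ f(\hat x)-f^*\le\epsilon\Big)\ \ge\ \Big(\frac\epsilon{LR^2}\Big)^{CD}.$$

*Proof.* Again let $\lambda=1$. Since $\kappa R^2/\epsilon\ge\kappa\ge2$, we have $\Lambda\le C\log(\kappa R^2/\epsilon)$. This gives the bound on $K$.

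*Step 1: interpolation.* Fix the coins and the seed. Define a path law $P$ as follows. Start from $U_{s_0}\sim N(-x^*,s_0I)$. As $s$ decreases through $[s_{k+1},s_k]$, use unit diffusion and drift

$$-\frac{U_s}s+\frac{s\,e_k}{\delta s_ks_{k+1}},$$

where $e_k$ is computed as in Lemma 3.3 from the points $x_j=x^*+U_{s_j}$, $j\le k$. Solving this linear equation gives

$$U_{s_{k+1}}=\rho U_{s_k}+e_k+N(0,\delta s_{k+1}I).$$

Thus $(x^*+U_{s_k})_k$ has the law of the iterates.

The difference between the drifts of $P$ and $P^{\varphi_0}$ is

$$\gamma_s=\frac{s\,e_k}{\delta s_ks_{k+1}}+\frac{\varphi_0(U_s)}s .$$

Let $W$ be the Brownian motion driving $P^{\varphi_0}$. With the stochastic integral taken as $s$ decreases, put

$$X=\frac{\langle x^*,U_{s_0}\rangle}{s_0}-\int\langle\gamma_s,dW\rangle,\qquad T=\frac{\|x^*\|^2}{s_0}+\int\|\gamma_s\|^2ds .$$

Then $\log(dP^{\varphi_0}/dP)=X+T/2$, and $e^{X-T/2}$ has mean at most one under $P^{\varphi_0}$. Applying (1) to $X-T/2$ gives

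$$\mathrm{KL}(Q\|P)\le2\,\mathrm{KL}(Q\|P^{\varphi_0})+1+\mathbb E_Q\int\|\gamma_s\|^2ds.\tag{13}$$

*Step 2: the drift error.* On $[s_{k+1},s_k]$ we have $s^2\eta/(\delta s_ks_{k+1})=1+O(\eta)$. Lemma 3.3 gives

$$s\|\gamma_s\|\le\|\nabla_yh(U_s)\|+\|\nabla h(U_{s_k})-\nabla h(U_s)\|+C(M+\eta\kappa S).\tag{14}$$

The first term contributes at most $C\mathcal G$ to (13).

Under $Q$, the increment $B_{s_k}-B_s$ is independent of $U_s$. By Lemma 3.1, the second term has mean square at most

$$C\kappa^2\delta s_k\Big(1+\int_{s_{k+1}}^{s_k}\mathbb E\|b_r\|^2dr\Big).$$

It contributes at most $C\kappa^2\delta^2(K+\mathcal B)\le C\Lambda$.

For the third term, let $r(k)\le k$ be the epoch of the latest snapshot. By Lemma 3.2, its contribution is at most

$$C(\kappa^2\sqrt\eta+\eta^2\kappa^4)\ \delta\sum_{k<K}\Big[(1+\zeta_k)+\rho^{r(k)-k}(1+\zeta_{r(k)})\Big].\tag{15}$$

The law $Q$ does not depend on the coins, so we can average (15) over them. Since $p\ge2\delta$, we have $(1-p)/\rho\le1-p/2$. Therefore $\sum_{k\ge r}\mathbb P(r(k)=r)\rho^{r-k}$ is at most $2$ for $r\ge1$, and at most $2/p\le1/\delta$ for $r=0$. By Lemma 3.6, the mean of (15) is at most

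$$C(\kappa^2\sqrt\eta+\eta^2\kappa^4)\,\kappa\Lambda\le C\Lambda .$$

Now average (13) over the coins and the seed. Convexity, data processing and Lemma 3.6 give

$$\mathrm{KL}\big(\nu\,\|\,\mathrm{Law}(x_K-x^*)\big)\le CD\Lambda.\tag{16}$$

*Step 3: the output.* We have $\hat x-x^*=-\nabla h(x_K-x^*)$. Let $\mathcal E=\{u:\|\nabla h(u)\|^2\le20\kappa^2s_K\}$. Lemma 3.1 and Markov's inequality give $\nu(\mathcal E)\ge1/2$. By data processing, the left side of (16) is at least

$$\nu(\mathcal E)\log\frac1{\mathbb P(x_K-x^*\in\mathcal E)}-\log2 .$$

Hence $\mathbb P(x_K-x^*\in\mathcal E)\ge e^{-CD\Lambda}$. On this event $\|\hat x-x^*\|^2\le\epsilon/\kappa$. Since $f$ is $2\kappa$-smooth, also $f(\hat x)-f^*\le\epsilon$. □

Restarting Algorithm 1 and keeping the best output costs $n(LR^2/\epsilon)^{O(D)}$ oracle calls. Variance reduction makes the dependence on $n$ additive.

**Corollary 3.1.** *Suppose that Assumption 3.1 holds and $0<\epsilon\le\lambda R^2$. Given $\lambda,L,R$ and $D$, but not $V$, one can find an $\epsilon$-global minimizer with probability at least $2/3$ using $n+(LR^2/\epsilon)^{CD}$ oracle calls.*

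*Proof.* Let $\lambda=1$ and $\eta=\kappa^{-6}$. Compute $\nabla f(0)$ once. Run Algorithm 1 with accuracy $\epsilon/2$ on the single function $f$, replacing each gradient $\nabla f(x)$ by

$$\frac1N\sum_{i\in\mathcal S}\big(\nabla f_i(x)-\nabla f_i(0)\big)+\nabla f(0).$$

Here $\mathcal S$ consists of the first $N=\min\{n,\lceil\kappa^3R^2/s_K\rceil\}$ entries of a fresh uniform permutation.

If $N=n$, this estimator is exact. Otherwise it is unbiased, and its variance at $x^*+u$ is at most

$$\frac2N\Big(\frac1n\sum_i\|\nabla h_i(u)\|^2+\kappa^2R^2\Big).$$

Treat the batches as part of the seed. Their error adds one term to (14). By Lemmas 3.2 and 3.6, its mean contribution to (13) is at most $C(\kappa^3\Lambda+\kappa^2R^2/s_K)/N\le C\Lambda$. Thus (16) still holds. When $x_K-x^*\sim\nu$, the output satisfies $\mathbb E\|\hat x-x^*\|^2\le10\kappa^2s_K$. Step 3 therefore applies to the joint law of $x_K$ and the last batch.

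After $(\kappa R^2/\epsilon)^{CD}$ independent runs, with probability at least $5/6$ some output is an $\epsilon/2$-global minimizer of norm at most $2R$. Discard the outputs of larger norm. At every remaining point $x$,

$$f(x)-f(0)-\langle\nabla f(0),x\rangle=\frac1n\sum_i\big(f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle\big),$$

and each summand has absolute value at most $4\kappa R^2$. By Chebyshev's inequality and a union bound, $(\kappa R^2/\epsilon)^{CD}$ samples estimate all these averages within $\epsilon/4$ with probability at least $5/6$. Return the point with the smallest estimate of $f(x)-f(0)$. □

**Remark 3.1.** *Consider linear models $g_i(x)=\ell_i(\langle p_i,x\rangle)$ with $\ell_i\in C^2$ and $|\ell_i''|\le c$, such as the test problem of [1]. One can take $L=\max\{2\lambda,\,c\max_i\|p_i\|^2\}$. Let $\sigma_j$ be the eigenvalues of $\Sigma=\frac cn\sum_ip_ip_i^\top$, and let $V$ be spanned by the eigenvectors with $\sigma_j\le\lambda$. Since $-\Sigma\preceq\nabla^2g\preceq\Sigma$, one can take*

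$$m+\omega\le2\sum_j\frac{\sigma_j}{\sigma_j+\lambda}.$$

*The sum is the usual effective dimension of ridge regression. For bounded features and exponentially decaying $\sigma_j$, this gives $D=O(\log^2(1/\lambda))$ as $\lambda\to0$, while $\kappa$ is of order $1/\lambda$.*

**Remark 3.2.** *The theorem also covers curvature whose directions move. For the multiclass loss $g_i(X)=1-\mathrm{softmax}_{l_i}(Xp_i)$, the Hessian in the logits is*

$$q_{l_i}\big[(\mathbf e_{l_i}-q)(\mathbf e_{l_i}-q)^\top-\mathrm{diag}(q)+qq^\top\big],$$

*where $q$ is the softmax vector and $\mathbf e_{l_i}$ is a coordinate vector. Its trace norm is at most $3$. For features of norm at most one, $D=O(1+1/\lambda)$ regardless of the numbers of samples, features and classes.*

## 4 Lower bounds

We first show that the exponent cannot be much smaller. The construction is the classical hidden bump [6], adapted to (2).

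**Theorem 4.1.** *Let $m,j\ge0$ be integers with $1\le m+j\le d$. Let $\kappa\ge2(m+j)$, $\omega\ge2j$, and $0<\epsilon<\lambda R^2/2$. Suppose that a randomized algorithm uses at most $T$ oracle calls and finds an $\epsilon$-global minimizer with probability at least $2/3$ on every problem satisfying Assumption 3.1. Then, even if it is given $V$,*

$$T\ge\max\Big\{\frac n3,\ \frac23\Big(\frac{\lambda R^2}{48\epsilon}\Big)^{(m+j)/2}-1\Big\}.$$

*Proof.* Let $\chi(v)=(1-\|v\|^2)_+^3$. This function is $C^2$, and its Hessian has operator norm at most $6$. Write $x=(v,w)$ with $v\in\mathbb R^{m+j}$, and put $r^2=12\epsilon/\lambda$. A maximal $2r$-separated subset $\mathcal C$ of the ball of radius $R$ in $\mathbb R^{m+j}$ has at least $(R/2r)^{m+j}$ points. For $c\in\mathcal C$, let all components equal

$$f^c(v,w)=\frac\lambda2\|w\|^2-2\epsilon\,\chi\Big(\frac{v-c}r\Big).$$

The loss Hessian is supported on the first $m+j$ coordinates and has operator norm at most $2\lambda$. Thus Assumption 3.1 holds, with $V$ spanned by the last $d-m$ coordinates.

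Every $\epsilon$-global minimizer lies in $\{\|v-c\|<r\}$. These sets are disjoint, and outside its own set $f^c$ equals $\frac\lambda2\|w\|^2$. For uniform $c$, the $T$ queries and the output meet the correct set with probability at most $(T+1)/|\mathcal C|$. This gives the second bound.

For the first bound, let one uniformly chosen loss be $\pm n\lambda R\,x^{(1)}$ with a random sign, where $x^{(1)}$ is the first coordinate. Let the other losses vanish. The two signs have disjoint sets of $\epsilon$-global minimizers, so the success probability is at most $\frac12+\frac T{2n}$. □

Take $m=0$, $\omega=\kappa$ and $j=\lfloor\kappa/2\rfloor$. For $d\ge\kappa/2$ and $\epsilon\le\lambda R^2/(48^2\kappa)$, Theorem 4.1 and Corollary 3.1 show that the oracle complexity is

$$\Theta(n)+(LR^2/\epsilon)^{\Theta(L/\lambda)} .$$

Next, we show that Gaussian initialization alone does not give the original algorithm such a guarantee.

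**Proposition 4.1.** *For $0<\epsilon\le1/18$ and $d\ge2$, there is a problem satisfying Assumption 3.1 with $n=1$, $\lambda=1$, $L=61$ and $R=2$ that has the following property. For every $s>0$ and $0<\eta\le1/2$, the iterates of PVR-RG without noise, started from $N(0,sI)$, ever reach an $\epsilon$-global minimizer with probability at most*

$$e^{-1/\sqrt{2\epsilon}}+e^{-(d-1)/16}.$$

*Proof.* Put $r=\sqrt{2\epsilon}$. For $(t,w)\in\mathbb R\times\mathbb R^{d-1}$, let

$$f(t,w)=(t-1)^2+\frac12\|w\|^2-5r^2\chi\Big(\frac{t-1-2r}r,\ \frac w{r\sqrt{d-1}}\Big).$$

The loss Hessian has trace norm at most $1+5r^2\cdot6\cdot2/r^2=61$. We have $f^*\le f(1+2r,0)=-2\epsilon$, while $f\ge0$ outside the open ellipsoid on which the bump is nonzero. Every global minimizer has $w=0$ and $|t|\le1+3r\le2$.

For $n=1$, PVR-RG is gradient descent. Up to its first entry into the ellipsoid,

$$t_k-1=(1-2\eta)^k(t_0-1),\qquad w_k=(1-\eta)^kw_0 .$$

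Entry requires $t_k-1\ge r$ and $\|w_k\|^2\le r^2(d-1)$. Except with probability $e^{-(d-1)/16}$, we have $\|w_0\|^2\ge s(d-1)/2$. Entry then forces $(1-2\eta)^k\le(1-\eta)^{2k}\le2r^2/s$, and hence

$$t_0\ge1+\frac s{2r}\ge\sqrt{2s/r}.$$

This event has probability at most $e^{-1/r}$. □

## 5 Conclusion

This paper proved a global guarantee for an annealed variance-reduced shuffling algorithm on ridge-regularized losses with trace-norm bounded Hessians. Under every data order, the success probability is polynomial in the accuracy, and its exponent is an effective dimension to which the algorithm adapts. The cost is exponential in this quantity, and Theorem 4.1 shows that exponential dependence on $m+\omega$ is unavoidable.

The universal constants are not explicit, and the step size restriction was not optimized. Two questions remain open: whether the factor $\log\kappa$ can be removed from $D$, and whether the $m$ directions of large curvature may also vary with the point.
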